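# Generalised Entropies and Asymptotic Complexities of Turing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of an infinite sequence w.r.t. a loss function is the lower asymptotic loss per element with which it can be predicted, in a constructive sense. For the logarithmic loss this is effective Hausdorff dimension. The complexity of a Turing degree is the supremum over the sequences it computes. We determine exactly the set of pairs (complexity, dimension) of Turing degrees for every weakly mixable binary game whose normalised generalised entropy is a convex function of Shannon entropy. This covers the absolute and square losses. One boundary of the set is the entropy curve. The other gives the exact dimension that can be extracted from a sequence known only to be hard to predict, and it is the value of an explicit optimisation problem in one variable. For arbitrary weakly mixable games with finitely many outcomes we also find the least complexity of a degree of given dimension, and show that a single degree attains it in all games at once.

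## 1 Introduction

A forecaster reads a binary sequence one element at a time and pays for each prediction according to a loss function. The least achievable loss per element measures the complexity of the data, and different loss functions give different measures. The logarithmic loss gives the dimension $s$. The absolute loss gives the error rate $r$ of randomised guessing. Fortnow and Lutz [FL05] proved that

$$2r\le s\le h(r),$$

where $h$ is Shannon entropy. Kalnishkan, Vyugin, and Vovk [KVV14] showed that languages fill in this region. They described the corresponding region for any finite family of weakly mixable games in terms of generalised entropies.

These results concern the data in the form in which it arrives. Suppose that we may first process it by an arbitrary algorithm, trying to make it as complex as possible. The resulting complexities belong to the Turing degree of the data. Are they still different quantities? If so, how are they related?

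We answer these questions exactly for dimension paired with any *standard* game. These are the weakly mixable binary games whose normalised entropy is a convex function of Shannon entropy. For the absolute loss, degrees fill in the region

$$\Psi(2r)\le s\le h(r),$$

where $\Psi$ is an explicit function and $2r<\Psi(2r)<h(r)$ for $0<r<1/2$. Every sequence with error rate $r$ computes sequences of dimension arbitrarily close to $\Psi(2r)$, and some such sequence computes nothing of larger dimension. If $r=1/2-d$ and $d$ is small, the deficiency $1-s$ of a language can be as large as $2d$. The deficiency of a degree ranges, to first order, from $2d^2/\ln2$ to $8d^2/\ln2$.

Reimann and Terwijn asked whether a computation can always increase a fractional dimension. Nies and Reimann [NR08] gave a negative answer for weak truth-table reductions, and Miller [Mil11] did so for Turing reductions. Known positive results use extra assumptions, such as a bound on packing dimension [BDS09] or two independent sources [Zim10]. There are also deterministic condensers for random sources that are unpredictable at every step [DMOZ23]; our assumption concerns only averages over prefixes. For the logarithmic game our theorem reduces to the existence of Miller's degrees. His sequence is moreover $\Delta^0_2$, which we do not claim for ours. We make no claims about running time.

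Section 2 collects facts about games, and Section 3 defines the complexities. The results are stated in Section 4 and proved in Section 5. Section 6 applies them to the absolute and square losses.

## 2 Preliminaries

Logarithms are binary, $\mathbb B=\{0,1\}$, and $x|_n$ is the prefix of $x$ of length $n$. We write $K$ for plain Kolmogorov complexity and use its chain rule, which holds with logarithmic precision [LV08].

### 2.1 Games, Strategies, and Losses

As in [KVV14], a *game* $\mathfrak G$ has a finite outcome space $\Omega$, a compact prediction space, and a continuous loss function with values in $[0,+\infty]$. Predictions with finite losses are assumed to be dense. A *superprediction* is a vector that dominates the loss vector of some prediction. All our games are *convex*, or equivalently weakly mixable: the finite superpredictions form a convex set.

A *strategy* maps finite sequences to superpredictions. It need not be computable. For non-empty $B\subseteq\Omega^n$ put

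$$V_{\mathfrak G}(B)=\inf_{\mathfrak A}\max_{x\in B}\operatorname{Loss}_{\mathfrak A}(x).$$

For the logarithmic game this equals $\log|B|$.

An *$\varepsilon$-net* is a finite set of rational superpredictions such that every superprediction, increased by $\varepsilon$, dominates one of them. Nets exist by [KVV14, Lemma 57].

**Lemma 1.** *For every game and $\varepsilon>0$ there is $C$ with the following property. Given countably many strategies $\mathfrak A_i$ and weights $q_i>0$ with $\sum q_i\le1$, there is a strategy $\mathfrak A$ such that for all $i$ and $w$*

$$\operatorname{Loss}_{\mathfrak A}(w)\le\operatorname{Loss}_{\mathfrak A_i}(w)+\varepsilon|w|+C\log(1/q_i).$$

*Proof.* Round the strategies to an $\varepsilon/2$-net, which makes their losses bounded. Then apply the exponentially weighted average with a small constant learning rate [CBL06, Chapter 2]. ∎

We call this operation *merging*.

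### 2.2 Generalised Entropies

The *generalised entropy* $H(p)$ is the least expected loss of a prediction when the outcome has distribution $p$. It is concave and continuous [KVV14, Proposition 10]. For a probability measure $\mu$ on the simplex of distributions, $H(\mu)$ and $h(\mu)$ denote the integrals of $H$ and $h$.

Take a non-empty $B\subseteq\Omega^n$. Choose a word of $B$ and a position uniformly at random. Let $\mu_B$ be the law of the conditional distribution of the letter in that position given the preceding letters. Then

$$nh(\mu_B)=\log|B|,\qquad nH(\mu_B)\le V_{\mathfrak G}(B).\tag{1}$$

A binary game is *standard* if $H=\varphi\circ h$ for a convex $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. The logarithmic game is standard. So are the games with losses $2|\omega-\gamma|$ and $4(\omega-\gamma)^2$, because $H'/h'$ increases on $(0,1/2)$ in both cases.

For a standard game $\varphi$ is continuous and strictly increasing, and $H\le h$. Hence every logarithmic superprediction, including $(1,1)$, is a superprediction of the game. Together with (1) and Jensen's inequality this gives

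$$n\varphi\bigl(\tfrac1n\log|B|\bigr)\le V_{\mathfrak G}(B)\le\log|B|.\tag{2}$$

Since $H(1/2)=1$, every prediction loses at least 1 on some outcome.

The *gain* of a strategy on a word is the length of the word minus the loss. Put

$$g(\rho)=1-\varphi(1-\rho)\quad(0\le\rho\le1),$$

and $g(\rho)=1$ for $\rho>1$. This function is concave, $g(0)=0$, and $g(\rho)\ge\rho$ on $[0,1]$. By (2), for every strategy and $\ell$ tosses of a fair coin,

$$\Pr\{\text{gain}>\ell g(\rho)\}\le2^{-\rho\ell}.\tag{3}$$

## 3 Complexities of Sequences and Degrees

For an infinite language $L\subseteq\Omega^*$ put

$$\mathrm{AC}_{\mathfrak G}(L)=\limsup_n\frac{V_{\mathfrak G}(L\cap\Omega^n)}n,$$

where $n$ runs through the lengths present in $L$. By Lemma 1 this is the upper asymptotic complexity of [KVV14].

The *complexity* $\dim_{\mathfrak G}x$ of $x\in\Omega^\infty$ is the infimum of $\mathrm{AC}_{\mathfrak G}(L)$ over computably enumerable (c.e.) languages $L$ that contain infinitely many prefixes of $x$. For the binary logarithmic game we omit the subscript. We then get

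$$\dim x=\liminf_nK(x|_n)/n,$$

the effective Hausdorff dimension [Lut03, May02]. Our definition is modelled on the description of dimension by entropy rates; see [Hit05]. For standard games (2) implies

$$\varphi(\dim x)\le\dim_{\mathfrak G}x\le\dim x.\tag{4}$$

For a Turing degree $\mathbf d$, let $\dim_{\mathfrak G}\mathbf d$ be the supremum of $\dim_{\mathfrak G}x$ over all $x\in\Omega^\infty$ computable from $\mathbf d$.

## 4 The Main Result and Discussion

### 4.1 The Main Theorem

Fix a standard game and $\alpha\in(0,1)$, and put $\delta=1-\alpha$. A *chain* is a sequence of lengths $\ell_0,\ell_1,\ldots\ge0$ with a finite sum, together with heights $\rho_0,\rho_1,\ldots\in[0,1]$, such that

$$\ell_k\,g(\rho_k)\ge\delta\,\ell_{k-1}\qquad(k\ge1).\tag{5}$$

Write $z_k=\ell_0+\dots+\ell_{k-1}$, so that $z_0=0$. The *area* of the chain is $\sum_k\rho_k\ell_k$, and its *value* is $\inf_k(\alpha z_k+\rho_k\ell_k)$. Define $\Psi(\alpha)$ as the supremum of the values of chains of area 1. Put $\Psi(0)=0$ and $\Psi(1)=1$.

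**Theorem 2.** *For every standard game $\mathfrak G$, the set of pairs $(\dim_{\mathfrak G}\mathbf d,\dim\mathbf d)$, where $\mathbf d$ ranges over Turing degrees, equals*

$$\{(\alpha,s)\mid0\le\alpha\le1,\ \Psi(\alpha)\le s\le\varphi^{-1}(\alpha)\}.$$

*Moreover, for $0<\alpha<1$:*

1. *for every $\varepsilon>0$, one total computable map sends all $x$ with $\dim_{\mathfrak G}x\ge\alpha$ to sequences of dimension at least $\Psi(\alpha)-\varepsilon$;*
2. *some $x$ with $\dim_{\mathfrak G}x=\alpha$ computes no sequence of dimension greater than $\Psi(\alpha)$.*

For languages the corresponding set is the whole entropy hull $\{\alpha\le s\le\varphi^{-1}(\alpha)\}$ [KVV14, Theorem 6].

### 4.2 Computing the Boundary

Let

$$\eta=\min\left\{\frac{\rho}{g(\rho)-\delta}\;\middle|\;\rho\le1,\ g(\rho)>\delta\right\},$$

and let $\rho^*$ attain the minimum. The function $e(\rho)=\rho/g(\rho)$ is continuous and non-decreasing on $(0,1]$. It satisfies

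$$\rho-\delta e(\rho)=e(\rho)\bigl(g(\rho)-\delta\bigr)\le\alpha,\tag{6}$$

with equality only at $\rho=1$.

For $\rho_0\in[\rho^*,1]$ define the *greedy chain* by $\ell_0=1/\rho_0$ and

$$\rho_{k+1}=\min\{\rho\ge\rho^*\mid\alpha+\delta e(\rho)\ge\rho_k\},\qquad\ell_{k+1}=\delta\ell_k/g(\rho_{k+1}).$$

By (6) its heights do not increase. Unless they all equal 1, they reach $\rho^*$ in finitely many steps, since otherwise their limit would give equality in (6). The numbers $\alpha z_k+\rho_k\ell_k$ start at 1, do not decrease, and equal 1 while $\rho_k>\rho^*$. So the value is 1, and the area is a finite sum plus a geometric series.

**Proposition 3.** *For a standard game and $0<\alpha<1$, the number $1/\Psi(\alpha)$ is the minimum over $\rho_0\in[\rho^*,1]$ of the area of the greedy chain. In addition, $\Psi(\alpha)\ge\alpha$ and*

$$1+\eta\delta\le1/\Psi(\alpha)\le1+\eta\delta/\alpha.\tag{7}$$

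### 4.3 Arbitrary Games

The other boundary has a counterpart for all convex games. Put

$$\Phi_{\mathfrak G}(s)=\sup_p\ \min\{H(\mu)\mid\mu\text{ has barycentre }p,\ h(\mu)\ge s\,h(p)\}.$$

The inner minimum is the distortion-rate function of the source $p$ at the rate $(1-s)h(p)$.

**Theorem 4.** *Let $0<s<1$. Every degree $\mathbf d$ of dimension $s$ satisfies $\dim_{\mathfrak G}\mathbf d\ge\Phi_{\mathfrak G}(s)$ for all convex games with finitely many outcomes. There is a degree of dimension $s$ for which equality holds in all these games simultaneously.*

For a standard game $\Phi_{\mathfrak G}=\varphi$. Indeed, Jensen's inequality bounds the inner minimum below by $\varphi(sh(p))$. This bound is attained by a measure on the two points $q$ with $h(q)=sh(p)$.

## 5 Proofs

Section 5.1 studies chains. Section 5.2 constructs the extracting map. Section 5.3 shows what no map on finite words can do, and Section 5.4 turns these finite obstructions into Turing degrees.

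### 5.1 Shapes of Optimal Chains

*Proof of Proposition 3.* For $v\in\mathbb R$ and $\ell\ge0$, let $f(v,\ell)$ be the infimum of the areas of chains with value at least $v$ and $\ell_0g(\rho_0)\ge\delta\ell$. Thus $1/\Psi(\alpha)=f(1,0)$.

Chains can be scaled. Since $g$ is concave, they can also be added, by adding lengths and areas term by term. So $f$ is positively homogeneous and subadditive, and it is non-decreasing in both arguments. Splitting off the first term gives

$$f(v,\ell)=\inf\{A+f(v-\alpha\ell',\ell')\mid\max(v,0)\le A\le\ell',\ \ell'g(A/\ell')\ge\delta\ell\}.\tag{8}$$

The definition of $\eta$ and (5) give $\rho_k\ell_k\ge\eta\delta(\ell_{k-1}-\ell_k)$, where $\ell_{-1}=\ell$. Hence $f(v,\ell)\ge\eta\delta\ell$. The chain of constant height $\rho^*$ with equalities throughout has area $\eta\delta\ell$ and, by (6), value $\delta\ell e(\rho^*)$. Therefore

$$f(v,\ell)=\eta\delta\ell\quad\text{for }v\le\delta\ell e(\rho^*).$$

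In particular, $f$ is finite and $f(v,\ell+\Delta)\le f(v,\ell)+\eta\delta\Delta$ for $\Delta\ge0$.

The function $\psi(\ell)=f(1-\alpha\ell,\ell)$ is convex, and (8) gives $f(1,0)=1+\min_{\ell\ge1}\psi(\ell)$. Since $\psi(\ell)\ge\eta\delta\ell$ and $\psi(1/\alpha)=\eta\delta/\alpha$, we obtain (7).

By (6), $\psi(\ell)=\eta\delta\ell$ for $\ell\ge1/\rho^*$. So the minimum is attained at $1/\rho_0$ for some $\rho_0\in[\rho^*,1]$, and $\psi$ is non-decreasing to the right of this point. Take the greedy chain for this $\rho_0$ and put $v_k=1-\alpha z_k$. We claim that

$$f(v_k,\ell_{k-1})\ge\rho_k\ell_k+f(v_{k+1},\ell_k)\quad\text{if }k\ge1\text{ and }\rho_k>\rho^*.$$

Here $v_k=\rho_k\ell_k$. Consider a pair $(A,\ell')$ allowed in (8).

If $\ell'\ge\ell_k$, its cost is at least $v_k+v_k\psi(\ell'/v_k)\ge v_k+v_k\psi(1/\rho_k)$, as required.

Suppose $\ell'<\ell_k$. Take a supporting line $b+c\rho$ of $g$ at $\rho_k$. The line $\delta+\rho/\eta$ supports $g$ at $\rho^*<\rho_k$, so $c\le1/\eta$ and $b\ge\delta$. From

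$$b\ell'+cA\ge\delta\ell_{k-1}=b\ell_k+cv_k$$

we get $A-v_k\ge\eta\delta(\ell_k-\ell')$. Also $f(v_{k+1},\ell_k)\le f(v_k-\alpha\ell',\ell')+\eta\delta(\ell_k-\ell')$. The claim follows.

Once $\rho_k=\rho^*$, the rest of the greedy chain has area $\eta\delta\ell_{k-1}\le f(v_k,\ell_{k-1})$. Iterating the claim shows that the whole chain has area at most $f(1,0)$, so it is optimal. Finally, the chain with $\rho_k=1$ and $\ell_k=\delta^k$ has value 1 and area $1/\alpha$. ∎

**Lemma 5.** *Let $\rho:[0,\infty)\to[0,1]$ be a step function vanishing beyond $N$. There are $0\le\tau\le t^*\le N$ such that*

$$\alpha\tau+\int_\tau^{t^*}\rho\le\Psi(\alpha)\int_0^N\rho+1\qquad\text{and}\qquad\int_{t^*}^tg(\rho)\le\delta(t-\tau)\ \text{ for all }t\ge t^*.$$

*Proof.* Put $z_0=0$. Let $z_{k+1}$ be the least $t^*\ge z_k$ that satisfies the second condition with $\tau=z_k$. It exists and is at most $N$. We show that

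$$\int_{z_k}^{z_{k+1}}g(\rho)\ge\delta(z_k-z_{k-1}).$$

We may assume $z_{k-1}<z_k$. For $t\in[z_{k-1},z_k)$, minimality gives $t'\ge t$ with $\int_t^{t'}g(\rho)>\delta(t'-z_{k-1})$. If $t'>z_{k+1}$, subtract the inequality $\int_{z_{k+1}}^{t'}g(\rho)\le\delta(t'-z_k)$. In either case $\int_t^{z_{k+1}}g(\rho)>\delta(t-z_{k-1})$. Now let $t\to z_k$.

By concavity of $g$, the lengths $z_{k+1}-z_k$ and the averages of $\rho$ over these intervals form a chain. Its value is at most $\Psi(\alpha)\int\rho$. Take $(\tau,t^*)=(z_k,z_{k+1})$ for a suitable $k$. ∎

### 5.2 Extraction Lemma

**Lemma 6.** *Let $\mathfrak G$ be standard and $0<\alpha<1$. For every small $\varepsilon>0$ there is a total computable map $x\mapsto y$ on $\mathbb B^\infty$ such that $\dim_{\mathfrak G}x>\alpha-\varepsilon$ implies $\dim y\ge\Psi(\alpha)-O(\varepsilon)$. The constant in $O(\varepsilon)$ depends only on $\mathfrak G$ and $\alpha$.*

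The idea is as follows. The first $n$ output bits encode a lossy description of the input, which becomes coarser further along the input. Each part of the description is a hash value of the output, keyed by all the preceding input. If the output is simple, then either it determines a long prefix of the input, so that this prefix is simple too, or a forecaster decodes it early. In the second case the forecaster knows the remaining coarse description in advance, and coarse information gives a large gain per bit.

The use of random tables with few exceptional rows follows Muchnik [Muc02] and Zimand [Zim10]. The layered description is successive refinement [EC91].

*Proof.* Scale an optimal greedy chain to area 1, so that its value is $\Psi(\alpha)$. Let its heights be constant from index $J$ on. Put $\rho(v)=\rho_k$ for $z_k<v\le z_{k+1}$, and $\rho(v)=0$ for $v\ge z_\infty$. Fix rationals $0<b_0<\dots<b_J$ within $\varepsilon$ of $z_1,\dots,z_J,z_\infty$, respectively.

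**Step 1: pieces.** We use the following covering lemma [VV10]. For $p'\le p\le1/2$, a Hamming ball of radius $pc$ in $\mathbb B^c$ can be covered by $2^{c(h(p)-h(p'))+O(\log c)}$ balls of radius $p'c$.

Let $p_j\le1/2$ satisfy $h(p_j)=1-\rho_j$. Fix a large $c$ and call words of length $c$ *cells*. Repeated covering describes each cell by *layers* $J,J-1,\dots,0$ of fixed lengths. Layers $j,\dots,J$ have total length within $\varepsilon c$ of $\rho_jc$, and they determine a word at distance at most $p_jc$ from the cell.

A forecaster who knows this word gains at least $cg(\rho_j)$ on the cell. It uses the prediction that is optimal for error probability $p_j$, which loses no more on an agreement than on a disagreement.

Divide the input into *rounds* $(t_{i-1},t_i]$, where $t_i=ci^2$. The *piece* $(i,j)$ consists of the $j$th layers of all cells in round $i$. Order the pieces lexicographically. Put $n_m=m^4$, and assign piece $(i,j)$ to the least $m$ with $t_i\le b_jn_m$.

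**Step 2: the map.** The output is a concatenation of *blocks* $y^1y^2\ldots$. The length of $y^m$ is the total length of the pieces assigned to $m$. Hence $|y^{\le m}|=(1+O(\varepsilon))n_m$ for large $m$.

To compute $y^m$ from $x$ and $y^{<m}$, start with all words of the right length as candidates, and go through the pieces assigned to $m$. For a piece of $r$ bits in round $i$, split the candidate set into $2^r$ numbered parts of equal size, and keep the part named by the piece. One candidate remains at the end, and it is $y^m$.

A separate partition is used for each piece, each $y^{<m}$, each $x|_{t_{i-1}}$, and each current candidate set. The partitions are chosen in Step 4. We say that a possible value of $y^{\le m}$ *passes* a piece assigned to $m$ if its last block is still a candidate after that piece.

**Step 3: a decoder.** Fix a large $M$ and put $n=n_M$. Blocks $1,\dots,M$ have $O(\sqrt n)$ pieces in total. Choose an integer $\theta=O(\sqrt n)$ that exceeds the length of each of them by at least $2\log n$.

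A *plan* consists of $M$, a round boundary $\tau\le b_Jn$, integer *counters* $0\le k_1,\dots,k_M\le3n$, and numbers $q_1,\dots,q_M\le2^\theta$. It can be written in $O(n^{3/4})$ bits.

For each $m\le M$ and each possible value $Y$ of $y^{<m}$, the decoder receives a list $L_m(Y)$ of at most $2^{k_m}$ distinct possible values of $y^m$. All blocks start *open*. The decoder applies two operations.

- *Closing.* As soon as an open block $m$ has $k_m\le\theta$, declare it closed. Replace every $L_m(Y)$ by its $q_m$th entry, or by the empty list if there is no such entry.
- *Filtering.* Go through the pieces of blocks $1,\dots,M$ in the rounds with $t_{i-1}\ge\tau+n^{9/10}$. Suppose the piece has $r$ bits and is assigned to $m$. If blocks $1,\dots,m$ are all closed, do nothing. Otherwise let $l\le m$ be the last open one. Each entry of $L_l(Y)$ has at most one continuation through the closed lists of blocks $l+1,\dots,m$. The entry *survives* if this continuation exists and passes the piece. Replace $k_l$ by $k'=k_l-r+3$, and replace every $L_l(Y)$ by its first $2^{k'}$ survivors.

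The order of the operations and the values of the counters depend only on the plan. A filtering always has $2^{k'}\ge n^2$.

The initial lists are enumerated one entry at a time. After each new entry we update all derived lists, appending newly qualified entries in lexicographic order. Thus the derived lists are enumerated too, and no entry is ever withdrawn.

**Step 4: choosing the partitions.** Fix a plan, one of its filterings (of block $l$, in round $i$, with new counter $k'$), and a value $Y$ of $y^{<l}$. Let $m'$ be the largest index such that blocks $l+1,\dots,m'$ are closed at that moment. Let $k^*$ be the sum of the initial counters of blocks $l,\dots,m'$.

Block $m'+1$, if there is one, has been open throughout. So the filtering of $L_l(Y)$ involves only those initial entries of blocks $l,\dots,m'$ that can be reached from $Y$ through the initial lists. Call the sequence of these entries, with their prefixes and in order of appearance, the *schedule*. It has at most $M2^{k^*}$ members. For large $n$ there are at most $2^{n^22^{k^*}}$ schedules.

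Given a schedule, call $w\in\mathbb B^{t_{i-1}}$ *bad* if, for some continuation of $w$ by one round, $L_l(Y)$ has more than $2^{k'}$ survivors. We require that for all large $M$ and all the choices just made,

$$\text{there are fewer than }n^32^{k^*-k'}\text{ bad words.}\tag{9}$$

Choose the partitions independently and uniformly, and condition on those of all earlier pieces. For a fixed $w$ and continuation, any $j$ entries all survive with probability at most $2^{-rj}$. Indeed, they use different partitions if $l<m$, and they are distinct elements under one partition if $l=m$. Hence $2^{k'}$ entries survive with probability at most

$$\binom{2^{k'+r-3}}{2^{k'}}2^{-r2^{k'}}\le2^{-2^{k'}}.$$

Different words $w$ use independent partitions. There are $2^{O(n)}$ words and continuations, and $2^{k'}\ge n^2$. So (9) fails with probability at most $2^{-n^32^{k^*}/2}$. Sum over the schedules and the $2^{O(n)}$ other choices. For large $M$, the probability of any failure at this $M$ is at most $2^{-n}$.

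Failure at a given $M$ is a decidable property of finitely many partitions. For a large $M_0$, the expected number of failing $M\ge M_0$ is less than 1. Its conditional expectations given finitely many partitions are computable. Fix the partitions one at a time, keeping the conditional expectation below 1. This gives a computable family that satisfies (9).

**Step 5: the decoder keeps the true output.** Let $x$ be the input, and write $y$ for $y^{\le M}$. Choose a round boundary $\tau\le b_Jn$ that maximises $n^{-1/10}\tau-K(x|_\tau\mid y)$, and put $u=x|_\tau$. Then $K(u\mid y)=o(n)$. Also, for round boundaries $t$ with $\tau+n^{9/10}\le t\le b_Jn$,

$$K(x|_t\mid y)\ge K(u\mid y)+n^{4/5}.\tag{10}$$

Take $k_m=K(y^m\mid u,y^{<m})+1$. Let $L_m(Y)$ enumerate the possible blocks of complexity less than $k_m$ given $u$ and $Y$. When block $m$ is closed, let $q_m$ be the position of $y^m$ in $L_m(y^{<m})$.

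We claim that, for large $M$, each $y^m$ stays in $L_m(y^{<m})$. The true output passes all pieces. So at the first failure $y^l$ is a survivor that has been cut off, and $w=x|_{t_{i-1}}$ is bad. The bad words can be enumerated from $u$, $y^{<l}$, and the plan so far. By (9),

$$K(w\mid u,y^{<l})\le k^*-k'+O(n^{3/4}).$$

Before this filtering, $y^l$ lies in a list of at most $2^{k'+r}$ entries, and it determines $y^{l+1},\dots,y^{m'}$. The bits of round $i$ cost $O(\sqrt n)$. Therefore

$$K(y^l\ldots y^{m'}\mid w,y^{<l})\le k'+O(n^{3/4}).$$

By the chain rule, $k^*=K(y^l\ldots y^{m'}\mid u,y^{<l})+O(M\log n)$. Add the two bounds and apply the chain rule again. We get $K(w\mid u,y)=O(n^{3/4})$, which contradicts (10). The claim is proved.

For a round $i$ after $\tau$, let $m(i)$ be the largest $m$ such that blocks $1,\dots,m$ are closed when the round begins. The plan and $x|_{t_{i-1}}$ compute $y^{\le m(i)}$. They therefore compute all pieces of round $i$ assigned to these blocks. Call those pieces *foreseen*.

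Every other piece after $\tau$ assigned to a block $m\le M$ is used for filtering, with two exceptions. These are the pieces in the initial stretch of length about $n^{9/10}$, and those in the at most $M$ rounds in which a block is closed. Their total length is $o(n)$. The counters never become negative, so the pieces used for filtering have total length at most $K(y\mid u)+o(n)$.

Let $P$ be the total length of the foreseen pieces. Since $K(u\mid y)=o(n)$, we obtain

$$K(y)\ge K(u)+K(y\mid u)-o(n)\ge K(u)+n\int_{\tau/n}^\infty\rho-P-O(\varepsilon n).\tag{11}$$

**Step 6: few pieces are foreseen.** The foreseen pieces of round $i$, if there are any, are layers $j,\dots,J$, where $j$ is least with $t_i\le b_jn_{m(i)}$. Say that the round has *level* $j$, and credit it with the gain $(t_i-t_{i-1})g(\rho_j)$. For a round boundary $t\in[\tau,b_Jn]$, let $D(t)$ be $\max(\tau-K(u),0)$ plus the credits of the rounds in $(\tau,t]$.

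Assume $\dim_{\mathfrak G}x>\alpha-\varepsilon$. We show that for all large $M$

$$D(t)\le\delta t+O(\varepsilon n).\tag{12}$$

Let $L$ consist of the words $w$ for which there are $n$, $\tau$, $\kappa$, and a program of length at most $n^{4/5}$ such that:

- $\varepsilon n\le|w|\le b_Jn$ and $K(w|_\tau)\le\kappa$;
- for each round of $w$ after $\tau$, the program, given the preceding input, either declines or names a level and the corresponding pieces correctly;
- $\max(\tau-\kappa,0)$ plus the resulting credits exceeds $(\delta+2\varepsilon)|w|$.

Replace the finitely many real constants here by close rationals. Then $L$ is c.e. By (2) and Step 1, each choice of $n$, $\tau$, $\kappa$, and a program gives a strategy that achieves the credited gain, up to $O(1)$, on all the corresponding words. Merging these strategies with weights $2^{-O(n^{4/5})}$ shows that $L$ is finite or $\mathrm{AC}_{\mathfrak G}(L)\le\alpha-\varepsilon$. So $L$ contains only finitely many prefixes of $x$. This proves (12), which is trivial for $t<\varepsilon n$.

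Suppose that round $i$ has level $j<J$, and put $m=m(i)$. All later pieces of blocks $1,\dots,m$ are foreseen. The greedy chain has equalities in (5), so the rounds between $t_i$ and $b_Jn_m$ are credited with at least

$$n_m\sum_{k>j}\ell_kg(\rho_k)-O(\varepsilon n)=\delta n_m(z_\infty-z_j)-O(\varepsilon n).$$

Apply (12) at the last boundary before $b_Jn_m$. We get

$$D(t_i)\le\delta nz_j+O(\varepsilon n).$$

For a round of level $J$, (12) gives $D(t_i)\le\delta nz_\infty+O(\varepsilon n)$.

Define a non-increasing function $\chi$ by $\chi(v)=e(\rho_{k+1})$ on $(z_k,z_{k+1}]$, with $\chi=1$ for $v\le0$ and $\chi=0$ for $v\ge z_\infty$. Up to a total error $O(\varepsilon n)$, a round of level $j$ contributes $e(\rho_j)$ foreseen bits per unit of credit. By the last two bounds, this rate is at most $\chi(D/(\delta n)-O(\varepsilon))$ throughout the round. Put $v_0=D(\tau)/(\delta n)$. Then

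$$P\le\delta n\int_{v_0}^\infty\chi+O(\varepsilon n).$$

We have $K(u)\ge\tau-\delta nv_0$, and $v_0\le\tau/n+O(\varepsilon)$ by (12). The function $v+\int_v^\infty\rho$ is non-decreasing. So (11) yields

$$K(y)/n\ge W(v_0)-O(\varepsilon),\qquad\text{where }W(v)=\alpha v+\int_v^\infty(\rho-\delta\chi).$$

The function $W$ is linear on each $[z_k,z_{k+1}]$ and increasing beyond $z_\infty$. Since $\delta\ell_ke(\rho_{k+1})=\rho_{k+1}\ell_{k+1}$,

$$W(z_k)=\alpha z_k+\rho_k\ell_k\ge\Psi(\alpha).$$

Thus $K(y^{\le M})\ge(\Psi(\alpha)-O(\varepsilon))n_M$ for all large $M$. Since $n_{M+1}/n_M\to1$, the lemma follows. ∎

### 5.3 Bounds for Maps on Finite Words

Fix a standard game $\mathfrak G$ and $\alpha\in(0,1)$. Let $\mathfrak G'$ be a convex game with outcome space $\Omega$. We call $\beta$ a *ceiling for $\mathfrak G'$* if the following holds for all $a\in(0,\alpha)$, all $\varepsilon>0$, and all large $n$.

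> For every $T$ and every $F:\mathbb B^T\to\Omega^n$ there is $B\subseteq\Omega^n$ with $V_{\mathfrak G'}(B)\le(\beta+\varepsilon)n$ such that, for each $\mathfrak G$-strategy, some $x\in F^{-1}(B)$ satisfies $\operatorname{Loss}(x|_t)\ge at-\varepsilon n$ for all $t\le T$.

In this subsection $Q(y\mid w)$ is the probability that $F(x)$ begins with $y$ when $x$ is a uniformly random extension of $w$. We write $Q(y)$ if $w$ is empty.

#### 5.3.1 A Ceiling for Dimension

**Lemma 7.** *$\Psi(\alpha)$ is a ceiling for the binary logarithmic game.*

*Proof.* Choose $C$ with $g(3/C)\le\alpha-a$. Put $\Delta=\lceil n^{2/3}\rceil$, and let $N$ be the least multiple of $\Delta$ that is at least $Cn$. Divide $(0,N]$ into segments of length $\Delta$. By adding dummy input bits we may assume $T\ge N$.

For uniformly random $x$ put

$$d_i(x)=\log\frac{Q(F(x)\mid x|_{i\Delta})}{Q(F(x)\mid x|_{(i-1)\Delta})}.$$

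We have $d_i\le\Delta$ and $\mathbf E\,2^{-d_i}\le1$. So with probability at least $1/3$, all $d_i\ge-\log n$ and $Q(F(x))\ge2^{-n-1}$. For such $x$,

$$\sum_i\lceil\max(d_i,0)\rceil\le n+o(n),\qquad Q(F(x)\mid x|_N)\ge2^{-2n}.$$

The vector of the numbers $\lceil\max(d_i,0)\rceil$ takes $2^{o(\sqrt n)}$ values. Put $\xi=2^{-\sqrt n}$. There is a set $E$ of such $x$, with $\Pr(E)\ge2\xi$, on which this vector is constant. Let $\rho$ be the step function equal to $\rho_i=\lceil\max(d_i,0)\rceil/\Delta$ on the $i$th segment.

Take $\tau$ and $t^*$ from Lemma 5 and round them up to multiples of $\Delta$. The inequalities of that lemma remain true up to $O(\Delta)$. Put $A=\int_\tau^{t^*}\rho$, and let $\tau'$ be $\alpha\tau$ rounded up to a multiple of $\Delta$.

Fix the bits in $(\tau',\tau]$ so that the conditional probability of $E$ is at least $2\xi$. Let $S$ be the set of words of length $t^*$ with these bits. Call $w\in S$ *useful* if $\Pr(E\mid w)\ge\xi$. At least a fraction $\xi$ of $S$ is useful.

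For a useful $w$, call $y$ a *target* if $\Pr(E\mid w,\,F(x)=y)\ge\xi/2$. The targets have total $Q(\cdot\mid w)$-probability at least $\xi/2$. By the definition of $E$, each target satisfies $Q(y\mid w|_\tau)\ge2^{-A}Q(y\mid w)$.

For each of the $2^{\tau'}$ possible prefixes $u=w|_\tau$, sample $\lceil2^{A+1}N/\xi\rceil$ words from $Q(\cdot\mid u)$. Let $B$ be the set of all samples. It misses the targets of a given useful $w$ with probability at most $\exp(-N)$. So we can fix $B$ containing a target $y_w$ for every useful $w$, and

$$\log|B|\le\alpha\tau+A+o(n)\le\Psi(\alpha)n+o(n).$$

Now fix a strategy. Choose $w\in S$ uniformly. If $w$ is useful, choose $x$ uniformly among its extensions with $F(x)=y_w$. With probability at least $\xi^2/2$, the word $w$ is useful and $x\in E$. Put $\zeta=n^{-1/12}$. By (3), the intersections of this event with the following events are small.

- A given segment in $(0,\tau']$ or $(\tau,t^*]$ has gain above $\Delta g(\zeta)$. The probability is at most $2^{-\zeta\Delta}$.
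- The $i$th segment lies in $(t^*,N]$ and has gain above $\Delta g(\rho_i+\zeta)$. The conditional law of this segment has density $2^{d_i}$ relative to the uniform law, and $d_i\le\rho_i\Delta$ on $E$. The probability is again at most $2^{-\zeta\Delta}$.
- For a given $t>N$, the gain on $(N,t]$ exceeds $tg(3/C)$. Here the density is at most $2^{2n}$ on $E$, so the probability is at most $2^{2n-3t/C}$.

For large $n$ these bounds sum to less than $\xi^2/2$. Take $x\in F^{-1}(B)$ that avoids all these events.

Recall that $g(\rho_i+\zeta)\le g(\rho_i)+g(\zeta)$. Up to $o(n)$, the gain on $x$ before time $N$ comes from two places. The fixed bits contribute at most $\delta\min(t,\tau)$ by time $t$. The interval $(t^*,t]$ contributes at most $\delta(t-\tau)$ by Lemma 5. The part after $N$ contributes at most $(\alpha-a)t$. So the gain on $x|_t$ is at most $(1-a)t+o(n)$ for all $t$. ∎

#### 5.3.2 Ceilings for Arbitrary Games

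The next proof uses a multiplicative cascade and conditions on its spine, as in [KP76, LPP95].

**Lemma 8.** *If $\alpha=\varphi(s)$, then $\Phi_{\mathfrak G'}(s)$ is a ceiling for every convex game $\mathfrak G'$.*

*Proof.* Let $H'$ be the entropy of $\mathfrak G'$. For each word $z$ with $|z|<n$ and $Q(z)>0$, let $p_z$ be the $Q$-distribution of the next letter. Choose a measure $\mu_z$ with barycentre $p_z$ such that $h(\mu_z)\ge sh(p_z)$ and $H'(\mu_z)\le\Phi_{\mathfrak G'}(s)$. Draw distributions $q_z$ independently from the measures $\mu_z$, and put

$$Z(y)=\prod_{j<|y|}\frac{q_{y|_j}(y_{j+1})}{p_{y|_j}(y_{j+1})},\qquad\nu_q(x)=2^{-T}Z(F(x)).$$

For each family $q$ this is a probability distribution. Write $\nu_q(w)$ for the probability of the prefix $w$.

Draw $X$ from $\nu_q$ and let $Y=F(X)$. Under the joint law, $Y$ is generated letter by letter. At the node $z$ one draws $q_z$ from $\mu_z$, and then the letter from $q_z$. Fix an $\varepsilon/2$-net for $\mathfrak G'$. Let $\mathfrak A_q$ predict at $z$ the element of the net that is best for $q_z$.

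With probability $1-o(1)$, uniformly in $F$, the following hold.

1. $Z(Y|_j)\,Q(Y|_j)^{1-s}\le2^{n^{2/3}}$ for all $j\le n$. The logarithm of the left-hand side has increments $\log q_z(\omega)-s\log p_z(\omega)$. They have non-positive conditional means and bounded conditional second moments, so Doob's inequality applies.
2. $\operatorname{Loss}_{\mathfrak A_q}(Y)\le(\Phi_{\mathfrak G'}(s)+\varepsilon)n$, by Chebyshev's inequality.
3. $q_z(\omega)\le n^2p_z(\omega)$ for all proper prefixes $z$ of $Y$ and all $\omega$, by Markov's inequality.

Condition on $X$ and on the $q_z$ along $Y$, and suppose that 1–3 hold. The other $q_z$ keep their original independent laws. So if $y$ agrees with $Y$ in exactly $j$ initial letters, the conditional expectation of $Z(y)$ is at most $n^2Z(Y|_j)$.

Put $Q_j=Q(Y|_j)$. Since $Q(Y|_j\mid X|_t)\le\min(1,2^tQ_j)$, the conditional expectation of $2^{st}\nu_q(X|_t)$ is at most

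$$n^22^{n^{2/3}}\sum_{j=0}^n\min\bigl((2^tQ_j)^{s-1},\,(2^tQ_j)^s\bigr).$$

The sum of this over $t$ is $O(n^32^{n^{2/3}})$. Hence, for large $n$, with probability at least $1/2$ we have both property 2 and $\nu_q(X|_t)\le2^{-st+2n^{2/3}}$ for all $t$.

Fix $q$ for which the set of such $X$ has $\nu_q$-probability at least $1/2$. Let $\nu$ be $\nu_q$ conditioned on this set, and let $B$ be the image of the set under $F$. Then $V_{\mathfrak G'}(B)\le(\Phi_{\mathfrak G'}(s)+\varepsilon)n$, and $\nu(w)\le2^{-s|w|+o(n)}$ for all $w$.

Take any $\mathfrak G$-strategy. Words of length $t$ with loss below $at-\varepsilon n$ exist only for $t>\varepsilon n$. By (2) there are at most $2^{\varphi^{-1}(a)t}$ of them. Since $\varphi^{-1}(a)<s$, their total $\nu$-probability, summed over $t$, is less than 1 for large $n$. ∎

### 5.4 Filling in the Region

#### 5.4.1 From Ceilings to Degrees

Like Miller [Mil11], we use forcing: we either make a reduction diverge, or use the impossibility of doing so to force a simple output. Our conditions are prediction strategies instead of his optimal covers.

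**Proposition 9.** *Let $\mathfrak G$ be standard and $0<\alpha<1$. Suppose that countably many convex games $\mathfrak G_i$ have ceilings $\beta_i$. Then there is $x\in\mathbb B^\infty$ with $\dim_{\mathfrak G}x\ge\alpha$ whose degree $\mathbf d$ satisfies $\dim_{\mathfrak G_i}\mathbf d\le\beta_i$ for all $i$.*

*Proof.* A *condition* $(\sigma,\mathfrak A,a,c)$ consists of a word $\sigma$ (the stem), a $\mathfrak G$-strategy, a rational $a\in(0,\alpha)$, and a reserve $c\ge0$. A word $\sigma v$ is *admissible* if

$$\operatorname{Loss}_{\mathfrak A}(v')\ge a|v'|-c$$

for all prefixes $v'$ of $v$. Its reserve is $\operatorname{Loss}_{\mathfrak A}(v)-a|v|+c$. One condition is *stronger* than another if its admissible words are admissible for the other.

The stem can be moved to any admissible word. Choosing outcomes with loss at least 1 makes the stem and the reserve as large as we like. We build a sequence of ever stronger conditions with growing stems, and let $x$ be the limit of the stems. There are countably many requirements, of two kinds.

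**Keeping $x$ complex.** Let $L$ be c.e. with $\mathrm{AC}_{\mathfrak G}(L)<a_0<\alpha$. Some strategy $\mathfrak B$ loses at most $a_0|w|$ on all long $w\in L$. Take $\varepsilon>0$ and a rational $a'$ with $\max(a,a_0)+2\varepsilon\le a'<\alpha$.

Make the reserve exceed the additive cost of merging two strategies with this $\varepsilon$. Merge $\mathfrak A$ and the continuation of $\mathfrak B$ after $\sigma$ into $\mathfrak A'$. The condition $(\sigma,\mathfrak A',a',0)$ is stronger, and it ensures that $L$ contains only finitely many prefixes of $x$.

**Keeping outputs simple.** Fix a game $\mathfrak G'=\mathfrak G_i$ and a rational $\beta'>\beta_i$. We first define a c.e. language $L^*$ that does not depend on the stage of the construction.

For a Turing functional $\Theta$ and $B\subseteq\Omega^n$, let $U_B$ be the c.e. set of words on which $\Theta$ outputs at least $n$ letters, the first $n$ of which form a word of $B$. Given a net $\Gamma$ for $\mathfrak G$, call $U_B$ *$(a,c)$-reachable from $\sigma$* if it contains an admissible word of $(\sigma,\mathfrak B,a,c)$ for every $\Gamma$-valued strategy $\mathfrak B$. The space of these strategies is compact. So for rational $a$ and integer $c$, reachability is witnessed by a finite subset of $U_B$ and is a c.e. property.

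Fix a $(\beta'-\beta_i)/2$-net $\Gamma'$ for $\mathfrak G'$, and number all tuples $(\Theta,\Gamma,\sigma,a,c)$. For each $n$ and each of the first $n$ tuples, search for $B\subseteq\Omega^n$ such that $U_B$ is reachable and some $\Gamma'$-valued strategy loses at most $\beta'n$ on all of $B$. Put the first $B$ found into $L^*$. By Lemma 1, $V_{\mathfrak G'}(L^*\cap\Omega^n)\le\beta'n+o(n)$.

The requirement for $\Theta$ and $n_0$ is that $\Theta^x$ is not total, or that $\Theta^x|_n\in L^*$ for some $n\ge n_0$. Meeting all these requirements proves the proposition.

Let $(\sigma,\mathfrak A,a,c)$ be the current condition. If for some $n$ a stronger condition has no admissible words in $U_{\Omega^n}$, pass to it. Assume that there is no such condition. Take a rational $\varepsilon>0$ with $a+3\varepsilon<\alpha$, and an $\varepsilon$-net $\Gamma$. Let the integer $c_n$ bound the additive cost of merging $|\Omega|^n+1$ strategies with this $\varepsilon$. We may assume $c\ge c_0$.

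*Claim A. If $\tau$ is admissible with reserve at least $c_n$, then $U_{\{y\}}$ is $(a+\varepsilon,c_n)$-reachable from $\tau$ for some $y\in\Omega^n$.*

Otherwise each $y$ has a strategy witnessing the failure. Merge these strategies and the continuation of $\mathfrak A$ into $\mathfrak A'$. Then $(\tau,\mathfrak A',a+2\varepsilon,0)$ is a stronger condition that avoids $U_{\Omega^n}$, contrary to our assumption.

*Claim B. For all large $n$, the search for the tuple $(\Theta,\Gamma,\sigma,a+\varepsilon,c_0)$ succeeds.*

Take a small $\varepsilon'>0$, put $k=\lceil\varepsilon'n\rceil$, and take $T\ge c_n/\varepsilon$. For $u\in\mathbb B^k$ and $v\in\mathbb B^T$, let $F_u(v)$ be a word $y$ given by Claim A for $\tau=\sigma uv$. If Claim A does not apply, let $F_u(v)$ be arbitrary.

Apply the definition of a ceiling to each $F_u$, with $a+3\varepsilon$ in place of $a$ and $\delta\varepsilon'$ in place of $\varepsilon$. Let $B$ be the union of the $2^k$ resulting sets. If $\varepsilon'$ is small enough, Lemma 1 gives a $\Gamma'$-valued strategy that loses at most $\beta'n$ on $B$.

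To check reachability, take a $\Gamma$-valued $\mathfrak B$ and merge it with $\mathfrak A$ into $\mathfrak A'$. Choose $u$ so that $\mathfrak A'$ loses at least 1 at every step. Then choose $v$, by the ceiling property, against the continuation of $\mathfrak A'$. On every prefix $w$ of $uv$, the strategy $\mathfrak A'$ loses at least $(a+3\varepsilon)|w|$. So $\mathfrak A$ and $\mathfrak B$ both lose at least $(a+2\varepsilon)|w|-c_0$.

Thus $\sigma uv$ is admissible, with reserve at least $c_n$, both for the current condition and for $(\sigma,\mathfrak B,a+\varepsilon,c_0)$. Claim A applies to it, and $F_u(v)\in B$. Hence it extends to a word of $U_B$ that is admissible for the latter condition. This proves Claim B.

Take a large $n\ge n_0$ and the set $B$ that the search finds. Round $\mathfrak A$ to $\Gamma$ and apply reachability. We get a word of $U_B$ that is admissible for the current condition. Moving the stem there meets the requirement. ∎

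#### 5.4.2 Proof of Theorem 2

Lemma 6 and (4) show that every degree lies in the stated region, and Lemma 6 gives Part 1. Computable and Martin-Löf random sequences give the points $(0,0)$ and $(1,1)$.

Fix $\alpha\in(0,1)$ and put $s_1=\varphi^{-1}(\alpha)$. For $\lambda\in[0,1]$, let $\mathfrak G_\lambda$ be the game in which one makes a $\mathfrak G$-prediction and a logarithmic prediction, and the two losses are added with weights $1-\lambda$ and $\lambda$. This game is standard, with

$$\varphi_\lambda(s)=(1-\lambda)\varphi(s)+\lambda s.$$

Put $\alpha_\lambda=\varphi_\lambda(s_1)$, and let $s_\lambda$ be the value of $\Psi$ for $\mathfrak G_\lambda$ at $\alpha_\lambda$.

Apply Proposition 9 to $\mathfrak G_\lambda$ and $\alpha_\lambda$. Use the ceiling $s_\lambda$ for the logarithmic game (Lemma 7) and the ceiling $\Phi_{\mathfrak G}(s_1)=\alpha$ for $\mathfrak G$ (Lemma 8). We get $x$ with $\dim_{\mathfrak G_\lambda}x\ge\alpha_\lambda$. Its degree satisfies $\dim_{\mathfrak G}\mathbf d\le\alpha$, and $\dim\mathbf d=s_\lambda$ by Lemma 6.

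If $\mathrm{AC}_{\mathfrak G}(L)<\alpha$, then the logarithmic complexity of $L$ is below $s_1$ by (2), and so $\mathrm{AC}_{\mathfrak G_\lambda}(L)<\alpha_\lambda$. Therefore $\dim_{\mathfrak G}x\ge\alpha$, and the pair $(\alpha,s_\lambda)$ is attained. The case $\lambda=0$ gives Part 2.

We have $s_0=\Psi(\alpha)$ and $\alpha_\lambda\le s_\lambda\le\varphi^{-1}(\alpha)$. So the two meanings of $s_1$ agree, and $s_\lambda\to s_1$ as $\lambda\to1$. It remains to prove that $s_\lambda$ is continuous on $[0,1)$.

For $\mathfrak G_\lambda$ we have $\eta\le1/\alpha_\lambda\le1/\alpha$ and $\rho^*>1-s_1$. Hence $g_\lambda(\rho^*)\ge\delta_\lambda+\alpha(1-s_1)$. An optimal greedy chain scaled to area 1 therefore has $\rho_k\ell_k\le q^k$, where $q=1/(1+\alpha(1-s_1))$ does not depend on $\lambda$.

Let $\lambda$ and $\lambda'$ be close to a given point of $[0,1)$. Since $\rho\le g(\rho)$, the ratio of $g_\lambda/\delta_\lambda$ to $g_{\lambda'}/\delta_{\lambda'}$ is at most $1+\varepsilon$, uniformly in $\rho$. Multiplying $\ell_k$ by $(1+\varepsilon)^k$ turns the optimal chain for $\lambda$ into a chain for $\lambda'$. Its area is $1+O(\varepsilon)$, and its value is at least $\min(1,\alpha_{\lambda'}/\alpha_\lambda)s_\lambda$. Exchanging $\lambda$ and $\lambda'$ gives continuity. ∎

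#### 5.4.3 Proof of Theorem 4

Let $x$ be a binary sequence computable from $\mathbf d$, and let $p$ be a rational distribution with $h(p)>0$. Take a large $m$ such that $mp$ is integral. Encode blocks of $b=mh(p)-o(m)$ bits of $x$ injectively by words of length $m$ with letter frequencies $p$. Call the resulting sequence $y$.

Let $L$ be c.e. and contain infinitely many prefixes $y|_n$. For such an $n$, let $n'$ be the largest multiple of $m$ not exceeding $n$. Let $B$ consist of those length-$n'$ prefixes of words in $L\cap\Omega^n$ that have frequencies $p$. Then $\mu_B$ has barycentre $p$. By (1),

$$K(x|_{bn'/m})\le n'h(\mu_B)+O(\log n),\qquad n'H(\mu_B)\le V_{\mathfrak G}(L\cap\Omega^n).$$

A limit point $\mu$ of these measures has $h(\mu)\ge(b/m)\dim x$ and $H(\mu)\le\mathrm{AC}_{\mathfrak G}(L)$. By compactness we may pass to further limits in $L$, $m$, $x$, and $p$. For every $p$ we obtain $\mu$ with barycentre $p$ such that $h(\mu)\ge sh(p)$ and $H(\mu)\le\dim_{\mathfrak G}\mathbf d$. This is the lower bound.

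For the second statement, apply Proposition 9 and Lemma 8 to the logarithmic game with $\alpha=s$. As the games $\mathfrak G_i$ take all those whose loss vectors form a polytope with rational vertices. Given any convex game $\mathfrak G$, let $\mathfrak G_i$ be given by the convex hull of an $\varepsilon$-net for it. Then

$$\dim_{\mathfrak G}\mathbf d\le\dim_{\mathfrak G_i}\mathbf d\le\Phi_{\mathfrak G_i}(s)\le\Phi_{\mathfrak G}(s)+\varepsilon.$$

In particular $\dim\mathbf d\le s$, while Proposition 9 gives $\dim\mathbf d\ge s$. ∎

## 6 Predictability and Dimension

Let $r(\mathbf d)$ be the complexity of $\mathbf d$ for the loss $|\omega-\gamma|$. Then $1-r(\mathbf d)$ is the counterpart for degrees of the predictability of [FL05]. Let $\Psi$ correspond to the standard game with the doubled loss.

**Corollary 10.** *The pairs $(r(\mathbf d),\dim\mathbf d)$ fill in the set*

$$\{(r,s)\mid0\le r\le1/2,\ \Psi(2r)\le s\le h(r)\}.$$

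*For $0<r<1/2$ we have $2r<\Psi(2r)<h(r)$. As $d=1/2-r$ tends to $0$,*

$$1-\Psi(2r)\sim\frac{8d^2}{\ln2}\sim4\bigl(1-h(r)\bigr).$$

*Proof.* The first statement is Theorem 2 with $\alpha=2r$.

For the first strict inequality, take $\rho$ close to 1. Consider the chain with $\rho_0=\alpha+\delta e(\rho)$, $\ell_0=1/\rho_0$, all other heights equal to $\rho$, and equalities in (5). It has value 1 and area

$$1+\frac{\delta\rho}{(g(\rho)-\delta)(\alpha+\delta e(\rho))}.$$

At $\rho=1$ the area is $1/\alpha$. Since $g'(1)=0$, its left derivative there is $\delta>0$. Hence $\Psi(\alpha)>\alpha$.

For the second, put $c=1-h(r)$, so that $g(c)=\delta$. Strict concavity gives $g(\rho^*)<\delta\rho^*/c$. Therefore $\eta\delta>c\rho^*/(\rho^*-c)\ge c/(1-c)$, and (7) gives $\Psi(\alpha)<1-c$.

Finally, $g(\rho)=z$ means $\rho=1-h((1-z)/2)$. This quantity is at least $z^2/(2\ln2)$, and is equivalent to it as $z\to0$. So $\eta\sim2\delta/\ln2$. Now apply (7) with $\delta=2d$. ∎

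For example, at $r=0.4$ the dimension of a language can be anywhere from $0.8$ to about $0.97$. By (7), the least dimension of a degree lies between $0.87$ and $0.90$.

For the square loss the same computation gives $\eta\to1/(2\ln2)$ as $\delta\to0$, and the two boundaries agree to first order. A degree whose complexity for the loss $(\omega-\gamma)^2$ is $1/4-d$ therefore has dimension $1-(2/\ln2+o(1))d$. For languages the coefficient of $d$ ranges from $2/\ln2$ to $4$.

We do not know the exact extractable dimension for games that are not standard, or the joint range over degrees for three or more games.
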